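\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for Reverse Quantile-RK\\ and its Application to Double Quantile-RK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse quantile randomized Kaczmarz method solves $Ax=b$ by sampling only the equations whose hyperplanes are farthest from the current iterate. Battaglia and Ma proved a convergence bound for it that improves on the standard randomized Kaczmarz bound. We prove their theorem, with the same hypotheses and constant, by one chain of two elementary inequalities. The first inequality alone yields a strictly smaller decay factor. The same argument gives a short, self-contained proof of their theorem on sparsely corrupted systems.
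\end{abstract}

\centerline{\textbf{Key Words:} Kaczmarz method, quantile methods, greedy row selection, sparse corruption}

\section{Introduction}

The Kaczmarz method \cite{kacz} approximates the solution $x^*$ of a linear system
\begin{equation}
    Ax=b \label{eq:system}
\end{equation}
by projecting onto the hyperplane of one equation at a time. Its speed depends on how the equations are selected. Strohmer and Vershynin \cite{RK} showed that sampling them in proportion to their squared row norms (\texttt{RK}) gives exponential convergence in expectation. When some entries of $b$ are corrupted, the quantile method \texttt{qRK} \cite{HNRS,Stein} guards against them by discarding the most distant hyperplanes at each step.

Battaglia and Ma \cite{BM} proposed discarding the nearest hyperplanes in order to gain speed. They proved a convergence bound for this method, \texttt{rqRK}, and another for its combination with \texttt{qRK}, called \texttt{dqRK}. This note gives short proofs of both bounds. No cited result is used in the proofs.

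\subsection{Notation}

Throughout, $A\in\R^{m\times n}$ has nonzero rows $a_1,\dots,a_m$. For $I\subseteq[m]=\{1,\dots,m\}$, the rows indexed by $I$ form the matrix $A_I$, and subvectors are written in the same way. We put $w_j=\|a_j\|^2$, so that $\|A\|_F^2=\sum_j w_j$, and we let $w_{\min}$ and $w_{\max}$ be the least and greatest $w_j$. The error is $e_k=x_k-x^*$, and $\E_k$ is expectation conditional on $x_0,\dots,x_k$.

At step $k$, the squared distance from $x_k$ to the $j$-th hyperplane is
\[
    d_j=\frac{(\langle x_k,a_j\rangle-b_j)^2}{w_j}.
\]
We \emph{rank} the rows in non-decreasing order of $d_j$, breaking ties arbitrarily. As in the analysis of \cite{BM}, the fractions $q,q_0,q_1,\beta$ are multiples of $1/m$, and the rows at or below the $q$-quantile are exactly the first $qm$ rows in this ranking. Finally,
\[
    \sigma_{q,\min}(A)=\min_{|I|=qm}\ \min_{\|v\|=1}\|A_Iv\|,
\]
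so that $\|A_Iv\|\geq\sigma_{q,\min}(A)\|v\|$ whenever $|I|\geq qm$.

\subsection{Background}

All the methods considered here select a row $i$ and set
\begin{equation}
    x_{k+1}=x_k-\frac{\langle x_k,a_i\rangle-b_i}{w_i}\,a_i. \label{eq:update}
\end{equation}
For \texttt{RK}, the expected squared error decays with factor at most $1-\sigma_{\min}^2(A)/\|A\|_F^2$ \cite{RK}.

The only earlier proof of the \texttt{rqRK} bound that we know is the original one \cite[Section~3]{BM}. It starts from a lemma on how conditioning raises the mean of a monotone function. That lemma is applied to $qm$ successively conditioned random variables, which lead from the sampling distribution of \texttt{RK} to that of \texttt{rqRK}. The resulting conditional probabilities are bounded below, the gaps between consecutive distances are telescoped, and the outcome is compared with the quantile, which is in turn bounded by means of $\sigma_{q,\min}(A)$. The sequel \cite{BM2} gives alternative rates and error horizons for \texttt{qRK} and \texttt{dqRK}.

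Our proof is closest to an argument of Bai and Wu \cite{BW1,BW2} for greedy Kaczmarz methods. Because the last equation used is satisfied exactly, they obtain $\|Ae_k\|^2\leq(\|A\|_F^2-w_{\min})\max_j d_j$. For the rule that always takes the farthest hyperplane, this gives the factor
\begin{equation}
    1-\frac{\sigma_{\min}^2(A)}{\|A\|_F^2-w_{\min}} \label{eq:greedy}
\end{equation}
after the first step; see also Du and Gao \cite{DG}. Building on \cite{Nutini}, Yaniv et al.\ \cite[Corollary~3.5]{SSRK} obtained the same factor for \texttt{RK} with immediate repetitions forbidden.

\section{Contributions}

Algorithm \ref{alg:rqrk} is the reverse quantile method of \cite{BM}, written in terms of ranks.

\begin{algorithm}[H]
\caption{\texttt{rqRK} with parameter $q$}\label{alg:rqrk}
\begin{algorithmic}
\For{$k=0,1,2,\dots$}
    \State Rank the rows at $x_k$, and let $S$ consist of those of rank $qm+1,\dots,m$
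    \State Draw $i\in S$ with probability $w_i/\sum_{j\in S}w_j$, and compute $x_{k+1}$ by \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

Our main contribution is a new proof of the following result, which is \cite[Theorem~1]{BM}.

\begin{restatable}[Battaglia and Ma]{theorem}{mainresult}\label{thm:rqrk}
Let $A$ have full column rank, let $Ax^*=b$, and let $\frac1m\leq q\leq\frac{m-1}{m}$. If $x_0$ satisfies at least one equation of \eqref{eq:system}, then the iterates of \texttt{rqRK} obey
\[
    \E\|x_k-x^*\|^2\leq(1-c)^k\|x_0-x^*\|^2,
    \qquad
    c=\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}+\frac{\sigma_{q,\min}^2(A)}{qm}\cdot\frac{w_{\min}/\|A\|_F^2}{w_{\max}}.
\]
For rows of unit norm, $c=\sigma_{\min}^2(A)/m+\sigma_{q,\min}^2(A)/(qm^2)$.
\end{restatable}

The idea is to subtract every $d_j$ from the expected progress $\mu$ of the step. In the weighted sum of these differences, the rows in $S$ cancel and every other row contributes a nonnegative term, so it is enough to keep one term. This observation replaces the probabilistic lemma, its iteration, the comparison with \texttt{RK}, and the telescoping sum. Two elementary ingredients are shared with \cite{BM}: one residual vanishes, and $\sigma_{q,\min}(A)$ is applied to the discarded rows.

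The proof also shows that the greedy factor \eqref{eq:greedy} is valid for every $q$, and that it always improves on Theorem \ref{thm:rqrk}.

\begin{cor}\label{cor:sharp}
Theorem \ref{thm:rqrk} remains true with $c$ replaced by $c_*=\sigma_{\min}^2(A)/(\|A\|_F^2-w_{\min})$, and $c_*>c$.
\end{cor}

The method \texttt{dqRK} is Algorithm \ref{alg:rqrk} with $S$ taken to be the rows of rank $q_0m+1,\dots,q_1m$. As an application of the same idea, we reprove \cite[Theorem~2]{BM}.

\begin{restatable}[Battaglia and Ma]{theorem}{dqrkresult}\label{thm:dqrk}
Let $A$ have full column rank and rows of unit norm, and let $b$ differ from $Ax^*$ in at most $\beta m$ entries. Assume $\beta<q_0<q_1<1-\beta$ and $q_1-q_0>\beta$, and put
\[
    \gamma=\frac{\sigma_{q_1-\beta,\min}^2(A)}{q_1m}+\frac{\sigma_{q_0-\beta,\min}^2(A)}{q_0q_1m^2},
    \qquad
    \rho=\frac{\beta}{1-q_1-\beta}.
\]
If $x_0$ satisfies at least one equation of \eqref{eq:system}, then the iterates of \texttt{dqRK} obey
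\[
    \E\|x_k-x^*\|^2\leq(1-C)^k\|x_0-x^*\|^2,
    \qquad
    C=\frac{(q_1-q_0-\beta)m\gamma-(2\sqrt{\rho}+\rho)\,\sigma_{\max}^2(A)}{(q_1-q_0)m}.
\]
\end{restatable}

The statement in \cite{BM} includes a further hypothesis on the singular values. It is equivalent to $C>0$, which is what makes the bound decay.

\section{Analysis of the Reverse-Quantile Method}

Section \ref{sec:useful} recalls two standard steps from the analysis of \texttt{RK} \cite{RK}. Section \ref{sec:main} proves Theorem \ref{thm:rqrk} and then Corollary \ref{cor:sharp}.

\subsection{Useful Results}\label{sec:useful}

If $x^*$ lies on the selected hyperplane, then $e_{k+1}$ is orthogonal to the step $x_{k+1}-x_k$, whose squared length is $d_i$. Hence
\begin{equation}
    \|e_{k+1}\|^2=\|e_k\|^2-d_i. \label{eq:pyth}
\end{equation}
Also, if $\E_k\|e_{k+1}\|^2\leq\alpha\|e_k\|^2$ for all $k$, then $\E\|e_k\|^2\leq\alpha^k\|e_0\|^2$. For $\alpha\geq0$ this follows by taking expectations and using induction, and for $\alpha<0$ the hypothesis forces every $e_k$ to vanish. It therefore suffices to study one step.

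\subsection{The Main Result}\label{sec:main}

\mainresult*

\begin{proof}
Fix $x_k$, write $e=e_k$, and let $L=[m]\setminus S$ be the set of $qm$ discarded rows. Since $Ax^*=b$, we have $w_jd_j=\langle e,a_j\rangle^2$. By \eqref{eq:pyth},
\[
    \E_k\|e_{k+1}\|^2=\|e\|^2-\mu,
    \qquad\text{where}\qquad
    \mu=\frac{\sum_{j\in S}w_jd_j}{\sum_{j\in S}w_j}.
\]
As $\mu$ is an average of the largest $d_j$, every $j\in L$ has $d_j\leq\mu$. Some $j\in L$ has $d_j=0$, because $L$ contains the first-ranked row and $x_k$ lies on one of the hyperplanes (by hypothesis if $k=0$, and by \eqref{eq:update} otherwise). Therefore
\begin{equation}
    \mu\|A\|_F^2-\|Ae\|^2
    \;=\;\sum_{j=1}^m w_j(\mu-d_j)
    \;\geq\; w_{\min}\,\mu
    \;\geq\; w_{\min}\,\frac{\|A_Le\|^2}{qm\,w_{\max}}.
    \label{eq:chain}
\end{equation}
For the first inequality, the terms from $S$ sum to zero, the terms from $L$ are nonnegative, and one of the latter equals $w_j\mu$. The second holds because $\|A_Le\|^2=\sum_{j\in L}w_jd_j\leq qm\,w_{\max}\,\mu$.

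Substituting $\|Ae\|\geq\sigma_{\min}(A)\|e\|$ and $\|A_Le\|\geq\sigma_{q,\min}(A)\|e\|$ into \eqref{eq:chain} and dividing by $\|A\|_F^2$ gives $\mu\geq c\|e\|^2$. Thus $\E_k\|e_{k+1}\|^2\leq(1-c)\|e_k\|^2$, as required.
\end{proof}

For an arbitrary $x_0$, the sum in \eqref{eq:chain} is still nonnegative at $k=0$. The first step then has the \texttt{RK} factor and all later steps have the factor $1-c$, which recovers the variant noted in \cite[Section~3.2]{BM}.

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
The first inequality in \eqref{eq:chain} says that $\mu(\|A\|_F^2-w_{\min})\geq\|Ae\|^2$, so $\mu\geq c_*\|e\|^2$.

To compare the constants, take a unit vector $v$ with $\|Av\|=\sigma_{\min}(A)$. The $qm$ smallest of the numbers $\langle v,a_j\rangle^2$ make up at most a fraction $q$ of their total, so $\sigma_{q,\min}^2(A)\leq q\,\sigma_{\min}^2(A)$. Also $m\,w_{\max}\geq\|A\|_F^2$. With $p=w_{\min}/\|A\|_F^2\in(0,1)$, it follows that
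\[
    c\leq\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\,(1+p)<\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\cdot\frac{1}{1-p}=c_*. \qedhere
\]
\end{proof}

The bound in Corollary \ref{cor:sharp} can be attained. Let the rows of $A$ be three unit vectors in $\R^2$ at mutual angles of $120^\circ$. Then $A^{T}A=\frac32I$ and $1-c_*=\frac14$. For either admissible $q$, each step projects from one line onto another that meets it at $60^\circ$ in $x^*$, and so multiplies the squared error by exactly $\frac14$.

\section{Analysis of the Double-Quantile Method}

We now apply the argument of \eqref{eq:chain} to the uncorrupted rows. The corrupted rows are handled by Steinerberger's argument \cite[Lemmas~1 and~2]{Stein}, which we include in condensed form. The hypotheses of Theorem \ref{thm:dqrk} hold throughout this section.

\subsection{Prerequisites}

Fix $x_k$, and write $e=e_k$ and $r=Ax_k-b$, so that $d_j=r_j^2$. Row $j$ is \emph{uncorrupted} if $b_j=\langle x^*,a_j\rangle$, in which case $r_j=\langle e,a_j\rangle$. Define
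\begin{align*}
    L&=\{\text{uncorrupted rows of rank at most }q_0m\},\\
    G&=\{\text{uncorrupted rows in }S\},\\
    H&=\{\text{corrupted rows in }S\}.
\end{align*}
Since at most $\beta m$ rows are corrupted,
\begin{equation}
    (q_0-\beta)m\leq|L|\leq q_0m,\qquad
    (q_1-\beta)m\leq|L\cup G|\leq q_1m,\qquad
    |G|\geq(q_1-q_0-\beta)m>0.
    \label{eq:sizes}
\end{equation}
At least $(1-q_1-\beta)m$ uncorrupted rows are ranked after $S$, and their values $d_j$ sum to at most $\|Ae\|^2$. Each $i\in H$ therefore has $d_i\leq\|Ae\|^2/((1-q_1-\beta)m)$. As $|H|\leq\beta m$,
\begin{equation}
    \|r_H\|^2\leq\rho\,\|Ae\|^2. \label{eq:bad}
\end{equation}

\subsection{The Bound on \texttt{dqRK}}

\dqrkresult*

\begin{proof}
Let $\mu$ be the mean of $d_j$ over $G$, so that $d_j\leq\mu$ for $j\in L$. Then
\[
    q_1m\,\mu-\|A_{L\cup G}\,e\|^2
    \;=\;\bigl(q_1m-|L\cup G|\bigr)\mu+\sum_{j\in L}(\mu-d_j)
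    \;\geq\;\mu
    \;\geq\;\frac{\|A_Le\|^2}{q_0m}.
\]
For the first inequality, note that all terms are nonnegative and that the first-ranked row has $d_j=0$. If that row is uncorrupted, it contributes $\mu$ to the sum over $L$. If it is corrupted, then $q_1m-|L\cup G|\geq1$. The second inequality holds because $\|A_Le\|^2=\sum_{j\in L}d_j\leq q_0m\,\mu$. By the lower bounds on $|L|$ and $|L\cup G|$ in \eqref{eq:sizes}, we conclude that $\mu\geq\gamma\|e\|^2$.

Selecting row $i$ gives $e_{k+1}=e-r_ia_i$. This changes the squared error by $r_i^2-2r_i\langle e,a_i\rangle$, which equals $-d_i$ when $i\in G$. Summing over the $(q_1-q_0)m$ equally likely rows of $S$, and using the Cauchy--Schwarz inequality on $H$ followed by \eqref{eq:sizes} and \eqref{eq:bad}, we get
\begin{align*}
    (q_1-q_0)m\,\bigl(\E_k\|e_{k+1}\|^2-\|e\|^2\bigr)
    &\leq-|G|\,\mu+\|r_H\|^2+2\|r_H\|\,\|Ae\|\\
    &\leq-(q_1-q_0-\beta)m\gamma\,\|e\|^2+(\rho+2\sqrt{\rho})\,\sigma_{\max}^2(A)\|e\|^2.
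\end{align*}
Thus $\E_k\|e_{k+1}\|^2\leq(1-C)\|e_k\|^2$, as required.
\end{proof}

\section{Final Remarks}

Corollary \ref{cor:sharp} shows that the gain over \texttt{RK} recorded in Theorem \ref{thm:rqrk} is smaller than the gain guaranteed by merely never using the same row twice in succession. The experiments in \cite{BM} show a much larger speedup, which grows with $q$. The equality in \eqref{eq:chain} indicates where to look for it: at a given iterate, the expected progress of \texttt{rqRK} exceeds that of \texttt{RK} by exactly
\[
    \frac{1}{\|A\|_F^2}\sum_{j\notin S}w_j(\mu-d_j),
\]
with $\mu$ as in Section \ref{sec:main}, and the proof keeps only one of these $qm$ terms. The others vanish in the example of three lines, so a positive lower bound on them requires further information about $A$.

\begin{thebibliography}{99}

\bibitem{BW1} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40:A592--A606, 2018.

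\bibitem{BW2} Z.-Z. Bai and W.-T. Wu. On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems. \emph{Appl. Math. Lett.}, 83:21--26, 2018.

\bibitem{BM} E. Battaglia and A. Ma. Reverse quantile-RK and its application to quantile-RK. arXiv:2410.13395, 2024.

\bibitem{BM2} E. Battaglia and A. Ma. Quantile-RK and double quantile-RK error horizon analysis. arXiv:2505.00258, 2025.

\bibitem{DG} K. Du and H. Gao. A new theoretical estimate for the convergence rate of the maximal weighted residual Kaczmarz algorithm. \emph{Numer. Math. Theory Methods Appl.}, 12:627--639, 2019.

\bibitem{HNRS} J. Haddock, D. Needell, E. Rebrova, and W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. arXiv:2009.08089, 2020.

\bibitem{kacz} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

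\bibitem{Nutini} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. In \emph{Uncertainty in Artificial Intelligence}, 2016. arXiv:1612.07838.

\bibitem{Stein} S. Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. arXiv:2107.05554, 2021.

\bibitem{RK} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{SSRK} Y. Yaniv, J. D. Moorman, W. Swartworth, T. Tu, D. Landis, and D. Needell. Selectable set randomized Kaczmarz. arXiv:2110.04703, 2021.

\end{thebibliography}

\end{document}
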